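# When Does Sketched Projected Gradient Descent Converge? Gaussian Sketches for Structured Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched projected gradient descent (S-PGD) fits a constrained generalized linear model using a random sketch that is drawn only once. For a non-quadratic loss the sketched field is in general not a gradient, and the iterates have been known to have a limit only under a contraction assumption. In this paper, we study the limit directly, for Gaussian sketches, arbitrary compact convex constraints, and smooth, strongly convex losses of bounded condition number. Let $w$ be the Gaussian width of the error cone at the unsketched minimizer, where we assume the residual is nonzero. If the residual is nearly orthogonal to the columns of the design, as is typical for tall designs, then order $w^2$ sketch rows, plus logarithmic terms, suffice with high probability for convergence from every starting point to a unique fit. For general designs, order $w^4$ rows plus logarithmic terms suffice with probability 0.99, and the fourth power is necessary in the worst case. Contraction, by comparison, can require a constant fraction of the sample size.

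## 1 Introduction

We consider estimators for generalized linear models (GLMs) of the form

$$\min_{\theta\in\mathcal K}\ \frac1n\sum_{i=1}^n l(x_i^T\theta;y_i), \tag{1}$$

where $\mathcal K\subset\mathbb R^p$ is a compact convex set that encodes structure, such as an $\ell_1$ or nuclear norm ball. Let $X$ have rows $x_i^T$, and let $d_n(\theta)=[l'(x_i^T\theta;y_i)]_{i=1}^n$ be the residual vector. Gu and Banerjee [2019] proposed to draw one random matrix $S\in\mathbb R^{m\times n}$ and run

$$\theta_{t+1}=P_{\mathcal K}\big(\theta_t-\eta\,(SX)^TS\,d_n(\theta_t)\big). \tag{2}$$

For least squares, (2) is projected gradient descent on a convex function. For other losses the Jacobian of the sketched field is generally not symmetric, so there is no objective that the iteration minimizes. This raises a basic question: *how large must $m$ be for (2) to define an estimator, that is, to converge to a fit that does not depend on the starting point?*

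Our first contribution is a pair of convergence theorems for Gaussian $S$ and smooth, strongly convex losses with condition number $\kappa$. They are stated in terms of an effective dimension $k$. Measured at a minimizer of (1) with nonzero residual, $k$ is the squared Gaussian width $w^2$ of the error cone plus logarithmic terms. If $m\ge C\kappa^2k$ and the residual is nearly orthogonal to the columns of $X$, then S-PGD converges to a unique fit except with probability $e^{-k}$. This allows $m\ll p$. Without the orthogonality condition, the failure probability is at most

$$e^{-k}+C\kappa^2k/\sqrt m .$$

Our second contribution is to show that the term $k/\sqrt m$ is necessary. We construct a square design, a norm ball and losses with $\kappa=3$ for which (2) has two fixed points with probability at least $ck/\sqrt m$. The worst-case sketching dimension for uniqueness is therefore of order $w^4$, up to logarithmic terms. We also show that the sketched field can fail to be monotone for $m$ up to $n/100$, so arguments based on global contraction or monotonicity cannot give our upper bounds.

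Section 2 gives background and Section 3 sets up the fixed point problem. Section 4 states the main results, Section 5 compares them with contraction, and Section 6 concludes. All proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $B_n$ is the unit ball. $P_X$ is the projection onto the column space of $X$. The letters $g,\gamma$ denote standard Gaussian vectors, and $c,C$ denote positive absolute constants that may change from line to line. The entries of $S$ are i.i.d. $\mathcal N(0,1/m)$, and $W=S^TS-I$. The data are fixed and $n\ge3$.

## 2 Background and Related Work

### 2.1 Gaussian Width

The width of a set $A$ is $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$. The Sudakov–Fernique inequality gives $w(h(A))\le w(A)$ for every 1-Lipschitz map $h$. If $A\subset rB_n$, Gaussian concentration gives

$$\mathbb P\Big(\sup_{a\in A}\langle g,a\rangle>w(A)+x\Big)\le e^{-x^2/2r^2}. \tag{3}$$

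A union of $N$ sets $A_j\subset B_n$ has width at most $\max_jw(A_j)+\sqrt{2\log N}$. See [Vershynin, 2018].

### 2.2 Gaussian Sketch

Let $A\subset B_n$ satisfy $w(A)\le\sqrt K$, where $1\le K\le m$. With probability at least $1-e^{-K}$,

$$\big|\|Sa\|-\|a\|\big|\le C\sqrt{K/m},\qquad |\langle a,Wb\rangle|\le C\sqrt{K/m}\qquad\text{for all }a,b\in A. \tag{4}$$

This follows from [Liaw *et al.*, 2017, Theorem 1.4] by polarization. It remains true if one row of $S$ is deleted.

### 2.3 Ornstein–Uhlenbeck Averages

For $0<s<1$, let $\mathcal P_sF(\xi)=\mathbb EF(\sqrt{1-s^2}\,\xi+sg)$. The maximal inequality of Stein [1970] states that, for standard Gaussian measure in any dimension,

$$\big\|\sup_s|\mathcal P_sF|\big\|_{L^2}\le C\|F\|_{L^2}. \tag{5}$$

### 2.4 Related Work

The closest work is [Gu and Banerjee, 2019]. Their Lemma 3 obtains a limit for the unconstrained iteration by assuming that it is a contraction. Their Theorem 4 shows that the iterates approach a ball around the true parameter, under assumptions on $S$ that we discuss in Section 5.

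For constrained least squares, Pilanci and Wainwright [2015] proved accuracy with order $w^2$ rows. In that case convergence follows from convexity. The Newton sketch [Pilanci and Wainwright, 2017] treats general losses, but uses exact gradients and fresh sketches. Gajjar and Musco [2021] embed entrywise nonlinear images of a fixed subspace. We instead need to control secants through a point that depends on the sketch.

Iteration (2) is also a method with a mismatched adjoint. Chouzenoux *et al.* [2023] prove convergence of such methods under a condition that keeps the mismatched operator monotone.

Our proof borrows from two lines of research. The first is the Kac–Rice method [Azaïs and Wschebor, 2009], which Wainrib and Touboul [2013] used to count equilibria of random networks. Celentano *et al.* [2023] combined it with Gaussian comparison to prove local convexity at a random critical point, and we follow that strategy. The second is quantitative differentiation [Dorronsoro, 1985], in the semigroup form of Hytönen and Naor [2019]. Our Lemma 6 is an estimate of this kind in which Gaussian width takes the place of dimension. Inequality (12) is in the spirit of the Gaussian Steiner formula of McCoy and Tropp [2014].

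## 3 Sketched Fixed Points

For any $\eta>0$, a point $\hat\theta\in\mathcal K$ is fixed by (2) if and only if

$$\langle Sd_n(\hat\theta),SX(\theta-\hat\theta)\rangle\ge0\qquad\text{for all }\theta\in\mathcal K. \tag{6}$$

**Assumption 1** *(Curvature) Each $l(\cdot;y_i)$ is $C^2$, and $0<\alpha\le l''(x_i^T\theta;y_i)\le\beta$ for all $\theta\in\mathcal K$. We write $\kappa=\beta/\alpha$.*

Fix a reference point $\theta^*\in\mathcal K$ with $d^*=d_n(\theta^*)\ne0$. It may be the true parameter or a minimizer of (1). Let $\mathcal C$ be the closed cone generated by $X(\mathcal K-\theta^*)$, and put

$$w=w(\mathcal C\cap B_n),\qquad \omega=\sup_{a\in\mathcal C\cap B_n}\frac{\langle-d^*,a\rangle}{\|d^*\|},\qquad D=\frac{\beta\,\mathrm{diam}(X\mathcal K)}{\|d^*\|}.$$

If $\theta^*$ minimizes (1), then $\omega=0$.

**Assumption 2** *(Sketching Dimension) For a sufficiently large absolute constant $C_0$,*

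$$k\ge w^2+m\omega^2+\log n+\log\log(e+D)\qquad\text{and}\qquad C_0\kappa^2k\le m\le n.$$

We call the sketch $S$ **stable** if the following three properties hold.

1. All fixed points $\hat\theta$ have the same fit $X\hat\theta$, and $\|X(\hat\theta-\theta^*)\|\le C\sqrt{k/m}\,\|d^*\|/\alpha$.
2. For every $\theta_0\in\mathcal K$ and every $\eta>0$ with $64\eta\beta\|SX\|^2\le1$, the iterates (2) converge to a fixed point $\hat\theta$.
3. If $X$ has full column rank, these iterates satisfy $\|\theta_t-\hat\theta\|^2\le\big(1-\min\{\tfrac13,\eta\alpha\sigma_{\min}^2(X)\}\big)^tV(\theta_0)$, where

$$V(\theta)=\|\theta-\hat\theta\|^2+\tfrac32\eta\,\langle Sd_n(\hat\theta),SX(\theta-\hat\theta)\rangle .$$

Property 3 does not require $SX$ to have full column rank.

## 4 General Loss Functions

### 4.1 Convergence for Tall Designs

When $n\gg p$, a noise vector has only a small component in the column space of $X$. We isolate this property.

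**Assumption 3** *(Near Orthogonality)* $\|P_Xd^*\|^2\le\|d^*\|^2/(512\kappa)$.

**Theorem 1** *Under Assumptions 1, 2 and 3, the sketch is stable with probability at least $1-e^{-k}$.*

For bounded $\kappa$, this sketching dimension is the one known to give accuracy for least squares, up to additive logarithms. No bound on the third derivative of the loss and no regularity of $\partial\mathcal K$ is needed.

**Example (Structured Logistic Regression):** Let the labels be independent and follow the logistic model with parameter $\theta^*$, and suppose $|x_i^T\theta|=O(1)$ on $\mathcal K$. Then $\kappa$ and $D$ are $O(1)$, and $\|d^*\|\asymp\sqrt n$. The entries of $d^*$ are independent, centered and bounded. By symmetrization and convex concentration, with probability at least $1-1/n$,

$$n\omega^2=O(w^2+\log n),\qquad \|P_Xd^*\|^2=O(p+\log n).$$

So Theorem 1 applies once $n\gtrsim p$ and $w^2+\log n\lesssim m\le n$. Suppose further that $\theta^*$ is $s$-sparse, $\mathcal K$ is the $\ell_1$ ball of radius $\|\theta^*\|_1$, and $X$ has normalized columns and restricted eigenvalue bounded below. Then $w^2=O(s\log p)$ [Pilanci and Wainwright, 2015], and $O(s\log p+\log n)$ rows suffice.

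### 4.2 Convergence for General Designs

**Theorem 2** *Under Assumptions 1 and 2, the sketch is stable with probability at least $1-e^{-k}-C\kappa^2k/\sqrt m$.*

This bound becomes useful only when $m\gtrsim\kappa^4k^2$. The next result shows that its dependence on $k$ and $m$ is correct.

**Theorem 3** *Let $C\le k\le\sqrt m$ and $n=p=100m+1$. There is an instance with $X=I$, a norm ball $\mathcal K$, and $C^2$ losses with $1\le l''\le3$, such that $w^2\le Ck$ and $D\le C$ at the minimizer $\theta^*$ of (1), and such that (2) has at least two fixed points with probability at least $ck/\sqrt m$.*

Hence, for $\kappa=3$ and $C\log m\le k\le\sqrt m$, the worst-case probability that the sketch is not stable has order exactly $k/\sqrt m$. Both fixed points in Theorem 3 are accurate, by Lemma 5 below. It is uniqueness that requires the larger sketch.

## 5 Comparison with Contraction

One might try to prove Theorem 1 by showing that the sketched field is strongly monotone. This fails even with one parameter.

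**Proposition 4** *Let $p=1$, $X=\mathbf 1$ and $n\ge100m$. For each statement below, there are an interval $\mathcal K$ and $C^2$ losses with $1\le l''\le3$, $w\le1$ and $P_Xd^*=0$, such that the statement holds with probability tending to one as $m\to\infty$.*

*(a) $D\le5$, and the field $X^TS^TSd_n(\theta)$ has negative derivative somewhere in $\mathcal K$.*

*(b) $\log\log D\le Cn$, and (2) has at least two fixed points.*

In case (a) the unprojected update is not a contraction for any step size. Yet Theorem 1 gives global geometric convergence as soon as $m\ge C\log n$.

The same design shows the cost of Assumption 5 of [Gu and Banerjee, 2019], which bounds $|u^T\mathrm{diag}(a)Wv|$ uniformly over $a\in[\alpha/\beta,1]^n$. For $\kappa=3$ and $u=v=\mathbf 1/\sqrt n$, the supremum is at least $\|W\mathbf 1\|_1/(3n)$, which is of order $\sqrt{n/m}$.

Case (b), with $n=100m$, shows that the term $\log\log(e+D)$ cannot be removed from Assumption 2.

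## 6 Conclusion

For Gaussian sketches and well-conditioned losses, S-PGD converges to a unique fit with about $w^2$ rows when the residual is nearly orthogonal to the design. In general it needs about $w^4$ rows in the worst case. We do not claim that the powers of $\kappa$ are optimal. Our proof uses Gaussian conditioning, so Hadamard sketches remain open, as does the sketched SVRG algorithm.

## Appendix

### A Localization

By shifting and rescaling, assume $\theta^*=0$, $\alpha=1$ and $\|d^*\|=1$. Let $T=X\mathcal K$. Continue each $l''(\cdot;y_i)$ by constants outside the relevant interval. Then $d_n(\theta)=d(X\theta)$, where $d=\nabla\Phi$, $\Phi(0)=0$, and $I\preceq\nabla^2\Phi\preceq\kappa I$ on $\mathbb R^n$. From now on the letters $x,y$ no longer denote data.

Put $\delta=\sqrt{k/m}$, so $\omega\le\delta$. We choose $C_0$ last, so $\kappa\delta$ is smaller than any absolute constant that arises. Factors $n^C$ are at most $e^{Ck}$.

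Call $\hat u\in T$ a *solution* if $\langle Sd(\hat u),S(u-\hat u)\rangle\ge0$ for all $u\in T$. Define

$$q(u)=\delta^2+\langle d(u)-d^*,u\rangle .$$

Strong convexity and cocoercivity give $\|u\|^2\le q(u)$ and $\|d(u)-d^*\|^2\le\kappa q(u)$. For a large constant $C_1$, call $u\in T$ *near* if $q(u)\le C_1\kappa\delta^2$, and *far* otherwise.

**Lemma 5** *There is an event $E_0$ of probability at least $1-e^{-2k}$ on which every solution $\hat u$ is near and satisfies*

$$q(\hat u)\le C\delta^2,\qquad|\langle d^*,\hat u\rangle|\le C\delta^2. \tag{7}$$

*On $E_0$, for every solution $\hat u$ and every far $u$, the vectors $v=u-\hat u$ and $\Delta=d(u)-d(\hat u)$ satisfy*

$$\langle Sv,S\Delta\rangle\ge\tfrac34\langle v,\Delta\rangle,\qquad\|S\Delta\|^2\le32\kappa\langle v,\Delta\rangle. \tag{8}$$

*Proof.* Let

$$A_0=(\mathcal C\cap B_n)\cup\{d^*\}\cup\Big\{\frac{d(u)-d^*}{\kappa\sqrt{q(u)}}:u\in T\Big\}\subset B_n.$$

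Points with $r/2\le\sqrt{q(u)}\le r$ lie in $r(\mathcal C\cap B_n)$. By Sudakov–Fernique they contribute a set of width at most $2w$. Since $\delta^2\le q\le\delta^2+D^2$, at most $Ce^k$ dyadic values of $r$ are needed. Hence $w(A_0)\le C\sqrt k$.

Let $E_0$ be the event that (4) holds on $A_0$ with error $C\delta$ and that $\|S\|^2\le Cn$. On $E_0$, for $a\in\mathcal C$ and $u\in T$,

$$|\langle a,Wd(u)\rangle|\le C\delta\big(1+\kappa\sqrt{q(u)}\big)\|a\|,\qquad\|S(d(u)-d^*)\|\le2\sqrt{\kappa q(u)}. \tag{9}$$

Test a solution against $u=0$. With $\hat q=q(\hat u)$, this gives

$$0\ge\langle d^*,\hat u\rangle+\hat q-\delta^2-C\delta\sqrt{\hat q}-C\kappa\delta\hat q .$$

Since $\langle d^*,\hat u\rangle\ge-\delta\sqrt{\hat q}$, (7) follows. In particular $\hat u$ is near if $C_1$ is large.

For far $u$ and large $C_1$,

$$\langle v,\Delta\rangle\ge q(u)-\delta^2-2\sqrt{\kappa q(u)\hat q}\ge q(u)/2 .$$

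Also $|\langle v,W\Delta\rangle|\le C\kappa\delta q(u)$ by (4), and $\|S\Delta\|^2\le16\kappa q(u)$ by (9). This proves (8). ∎

### B Secants at a Randomly Perturbed Minimizer

For $\xi\in\mathbb R^n$ and $u\in T$, define

$$M(\xi)=\max_{u\in T}\{\langle\xi,u\rangle-\Phi(u)\},\qquad Q_\xi(u)=\Phi(u)+M(\xi)-\langle\xi,u\rangle .$$

The maximizer $\pi(\xi)=\nabla M(\xi)$ is 1-Lipschitz. Its Jacobian $J$ is symmetric with $0\preceq J\preceq I$ almost everywhere. Strong convexity gives $Q_\xi(u)\ge\frac12\|u-\pi(\xi)\|^2$.

Let $\Lambda(\xi)=\delta+\sup_{a\in\mathcal C\cap B_n}\langle\xi,a\rangle$. On $T$ we have $\Phi(u)\ge\frac12\|u\|^2-\delta\|u\|$, and optimality gives $\|\pi\|^2\le\langle\xi-d^*,\pi\rangle$. Therefore

$$0\le M\le\Lambda^2/2,\qquad\|\pi\|\le\Lambda,\qquad\langle\xi,\pi(\xi)\rangle\le\Lambda^2. \tag{10}$$

For $\lambda>0$, the map $\xi\mapsto\xi+\lambda\pi(\xi)$ is Lipschitz and injective. If $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$, a change of variables gives

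$$\int\phi_\sigma(\xi+\lambda\pi(\xi))\det(I+\lambda J)\,d\xi\le1. \tag{11}$$

By (10), for $\xi\sim\mathcal N(0,\sigma^2I)$,

$$\mathbb E\big[\det(I+\lambda J)\,e^{-(\lambda+\lambda^2/2)\Lambda^2/\sigma^2}\big]\le1. \tag{12}$$

The next lemma controls infinitely many scales at once.

**Lemma 6** *Let $h:\mathbb R^n\to\mathbb R^n$ be $C^1$ and 1-Lipschitz, let $K\ge k$, and let $m\sigma^2\in[\frac14,4]$. With probability at least $1-e^{-K}$ over $\xi\sim\mathcal N(0,\sigma^2I)$, the set*

$$\Sigma_h(\xi)=\{0\}\cup\Big\{\frac{h(u)-h(\pi(\xi))}{\sqrt{Q_\xi(u)}}:\ u\in T,\ 0<Q_\xi(u)<1\Big\}$$

*has width at most $C\sqrt K$.*

*Proof.* Replace $T,\Phi,h$ by $T/\sigma$, $\Phi(\sigma\cdot)/\sigma^2$, $h(\sigma\cdot)/\sigma$. Then $\xi$ is standard Gaussian, the relevant values of $Q_\xi$ are below $4m$, and $\Lambda$ is 1-Lipschitz with mean at most $3\sqrt k$.

For integers $j\ge-C\log m$, set

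$$s_j=2^{-j},\qquad\rho_j=\sqrt{(1-s_j^2)_+},\qquad r_j=s_j\sqrt K,\qquad T_j=\{u\in T:Q_\xi(u)\le r_j^2\}.$$

Write $\mathcal P_j=\mathcal P_{s_j}$ for $j\ge1$. We omit $j$ when it is fixed.

*Step 1: typical $\xi$.* Concentration gives $\mathbb Ee^{\Lambda^2/8}\le e^{Ck}$. By Cauchy–Schwarz and (12) with $\lambda=1/10$,

$$\mathbb Ee^{\operatorname{tr}J/25}\le\mathbb E\det(I+J/10)^{1/2}\le e^{Ck}.$$

Let $Z_\gamma=\|J^{1/2}Dh(\pi)^T\gamma\|^2$. This quadratic form in $\gamma$ has norm at most 1 and trace at most $\operatorname{tr}J$, so $\mathbb E_\gamma e^{Z_\gamma/50}\le e^{\operatorname{tr}J/25}$. Apply (5) to $e^{Z_\gamma/100}$ and use Jensen's inequality twice:

$$\mathbb E_\xi\exp\big(\tfrac1{50}\mathbb E_\gamma\sup_j\mathcal P_jZ_\gamma\big)\le e^{Ck}.$$

The same bound holds with $\operatorname{tr}J$ in place of $Z_\gamma$.

Let $\Psi=(\pi,h\circ\pi)$. For $j\ge1$, Gaussian integration by parts shows that the $L^2$ projection of $g\mapsto\Psi(\rho\xi+sg)$ onto affine functions has the form

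$$(a+sAg,\ b+sBg),\qquad A=\mathcal P_jJ,\quad B=\mathcal P_j\big(Dh(\pi)J\big).$$

Call the remainder $R(g)$, and define $\nu_j\ge0$ by $\mathbb E_g\|R(g)\|^2=s^2\nu_j^2$. If $\Psi_\ell$ is the Hermite component of $\Psi$ of degree $\ell$, then

$$\mathbb E_\xi\nu_j^2=\sum_\ell\frac{1-\rho^{2\ell}-\ell s^2\rho^{2\ell-2}}{s^2}\|\Psi_\ell\|_{L^2}^2\le\sum_\ell\min\{s^{-2},\ell^2s^2\}\|\Psi_\ell\|_{L^2}^2 .$$

The inequality holds because the numerator equals $\mathbb P(\mathrm{Bin}(\ell,s^2)\ge2)$. Summing over $j$,

$$\sum_j\mathbb E\nu_j^2\le C\sum_\ell\ell\|\Psi_\ell\|_{L^2}^2=C\,\mathbb E\|D\Psi\|_F^2\le C\,\mathbb E\operatorname{tr}J\le Ck.$$

By Markov's inequality, with probability at least $1-e^{-K}$,

$$\Lambda(\xi)^2+\sup_j\mathcal P_j\operatorname{tr}J+\mathbb E_\gamma\sup_j\mathcal P_jZ_\gamma\le CK,\qquad\sum_{j\ge1}\nu_j^2\le e^{CK}. \tag{13}$$

Fix such a $\xi$.

*Step 2: one scale.* The definition of $Q$ and the inequalities $Q_{2\xi}\ge0$, $M\ge0$ give

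$$Q_0(u)\le2Q_\xi(u)+M(0)+M(2\xi)\le2Q_\xi(u)+CK.$$

Since $Q_\xi(u)$ is convex in $\xi$ and $1-\rho\le s^2$, we get $Q_{\rho\xi}\le Cr^2$ on $T_j$. We also have

$$\mathbb EM(\rho\xi+sg)-M(\rho\xi)\le Cr^2.$$

For $j\ge1$, convexity bounds the left side by $s\,\mathbb E\langle g,\pi(\rho\xi+sg)\rangle=s^2\mathcal P_j\operatorname{tr}J$. For $j\le0$, the bound follows from (10) and $\Lambda(sg)\le s\Lambda(g)$.

Finally, $s\langle g,u\rangle\le M(\rho\xi+sg)-M(\rho\xi)+Q_{\rho\xi}(u)$ for every $g$ and $u\in T$. Thus

$$w(T_j)\le Cr\sqrt K,\qquad\mathbb EQ_{\rho\xi+sg}(u)\le Cr^2\quad(u\in T_j). \tag{14}$$

*Step 3: uniform approximation.* Let $j\ge1$ and $0<\epsilon\le1$, and suppose that $\nu_j\le\exp(-C_2K/\epsilon^2)$ for a large constant $C_2$. We claim that for every $u\in T_j$ there is $z$ with

$$z^TAz\le Cr^2,\qquad\|h(u)-b-Bz\|\le C\epsilon r. \tag{15}$$

Consider $H(g)=M(\rho\xi+sg)-s\langle a,g\rangle-\frac12s^2g^TAg$. Its gradient is $s$ times the first block of $R(g)$, so the Gaussian Poincaré inequality gives $\operatorname{Var}H\le s^4\nu_j^2$. Apply Cauchy–Schwarz with the likelihood ratio of a Gaussian shift. For $\|z\|\le r/\epsilon$,

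$$|\mathbb EH(g+z/s)-\mathbb EH(g)|\le s^2\nu_je^{\|z\|^2/2s^2}\le r^2 .$$

Combining this with (14) and $\mathbb EQ_{\rho\xi+z+sg}(u)\ge0$ gives

$$\langle z,u-a\rangle-\tfrac12z^TAz\le Cr^2\qquad\text{whenever }\|z\|\le r/\epsilon.$$

Let $z$ maximize the left side over this ball. Then $u-a-Az=\lambda z$ for some $\lambda\ge0$, and $\lambda=0$ unless $\|z\|=r/\epsilon$. The maximum equals $\frac12z^TAz+\lambda\|z\|^2$. Hence

$$z^TAz\le Cr^2,\qquad\|u-a-Az\|\le C\epsilon r.$$

Let $L$ be the matrix obtained by stacking $A$ on $B$, with singular values $\sigma_i$. By (13), $\|L\|_*\le CK$. In singular coordinates, each event $|g_i|\le\epsilon^2/\sigma_i$ with $\sigma_i>\epsilon^2$ has probability at least $e^{-\sigma_i/\epsilon^2}$. Imposing these events, and applying Markov's inequality to the other coordinates, gives

$$\mathbb P\big(\|Lg\|^2\le3\epsilon^2\|L\|_*\big)\ge\tfrac12e^{-\|L\|_*/\epsilon^2}.$$

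Shifting a symmetric set by $z/s$ multiplies its Gaussian measure by at least $e^{-\|z\|^2/2s^2}$. So $\|L(sg-z)\|\le C\epsilon r$ with probability at least $e^{-CK/\epsilon^2}$.

On the other hand, $\mathbb P(\|R(g)\|>\epsilon r)\le\nu_j^2/\epsilon^2$, which is smaller if $C_2$ is large. So some $g$ satisfies both $\|L(sg-z)\|\le C\epsilon r$ and $\|R(g)\|\le\epsilon r$. The point $u'=\pi(\rho\xi+sg)$ then has $\|u'-u\|\le C\epsilon r$ and $\|h(u')-b-Bz\|\le C\epsilon r$. Since $h$ is 1-Lipschitz, (15) follows.

*Step 4: all scales.* If $j\ge1$ and $\nu_j+2^{-j}<e^{-C_2K}$, define $\epsilon_j$ by $\nu_j+2^{-j}=\exp(-C_2K/\epsilon_j^2)$, and let $\mathcal E_j=\{B_jz:z^TA_jz\le1\}$. For all other $j$, let $\epsilon_j=1$ and $\mathcal E_j=\{0\}$. By (13),

$$\sum_j\exp(-2C_2K/\epsilon_j^2)\le e^{CK}. \tag{16}$$

Cauchy–Schwarz gives $\langle\gamma,B_jz\rangle\le(\mathcal P_jZ_\gamma)^{1/2}(z^TA_jz)^{1/2}$. So (13) implies $w(\bigcup_j\mathcal E_j)\le C\sqrt K$.

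Let $\mathcal V_j=(h(T_j)-h(\pi(\xi)))/r_j\subset\sqrt2B_n$. By (14), $w(\mathcal V_j)\le C\sqrt K$. Applying (15) to both $u$ and $\pi(\xi)$ gives

$$\mathcal V_j\subset C\mathcal E_j+\mathcal R_j,\qquad\mathcal R_j=(\mathcal V_j-C\mathcal E_j)\cap C\epsilon_jB_n .$$

This inclusion is trivial when $\epsilon_j=1$. Each $\mathcal R_j$ has width at most $C\sqrt K$. By (3) and (16), whenever $cx^2\ge2C_2K$,

$$\mathbb P\Big(\sup_j\sup_{v\in\mathcal R_j}\langle\gamma,v\rangle>C\sqrt K+x\Big)\le\sum_je^{-cx^2/\epsilon_j^2}\le e^{CK-cx^2}.$$

Hence $w(\bigcup_j\mathcal V_j)\le C\sqrt K$. Finally, $\Sigma_h(\xi)\subset[0,2]\cdot\bigcup_j\mathcal V_j$, and $0\in\mathcal V_j$. ∎

### C Conditioning on a Fixed Point

Let $f=f(\xi)=d(\pi(\xi))$ and $F(\xi)=\xi+Wf(\xi)$. The map $F$ is Lipschitz and differs from the identity by a bounded map. It is therefore proper and, by Brouwer's theorem, onto. At a zero of $F$ we have $f-\xi=S^TSf$, so the optimality condition for $\pi(\xi)$ says that $\pi(\xi)$ is a solution.

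On $E_0$, (7) shows that at a zero, $f$ is $d^*$ plus a multiple, at most one, of an element of $A_0$. Hence $Sf\ne0$, and every zero lies in the deterministic bounded open set

$$\Omega=\{\xi:\ \Lambda(\xi)<C\delta,\ \ |\langle\xi,f\rangle|<C\delta,\ \ \|\xi\|<Cn\}.$$

By (10), $\|f-d^*\|\le C\kappa\delta$ throughout $\Omega$.

For $\xi\in\Omega$ with $Sf\ne0$, let $P$ be the projection orthogonal to $f$. Let $\tilde S$ be $S$ followed by the projection orthogonal to $Sf$. For $u\in T$ write

$$v=u-\pi(\xi),\qquad\Delta=d(u)-f,\qquad Q=Q_\xi(u),\qquad N=\langle f-\xi,v\rangle\ge0 .$$

Since $Q-N$ is the Bregman divergence of $\Phi$,

$$\|v\|^2\le2Q,\qquad\|\Delta\|^2\le2\kappa Q,\qquad N\le Q\le\langle v,\Delta\rangle+N. \tag{17}$$

Call such a $\xi$ *good* if every $u\in T$ with $Q<1$ satisfies

$$\|\tilde Sv\|^2\le4Q,\qquad\|\tilde S\Delta\|^2\le4\kappa Q,\qquad\langle\tilde Sv,\tilde S\Delta\rangle\ge\langle Pv,P\Delta\rangle-Q/10. \tag{18}$$

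Otherwise call it *bad*. The set of bad points is open.

**Lemma 7** *The probability that $E_0$ holds and $F$ has no good zero is at most $e^{-2k}$.*

*Proof.* On this event, properness shows that $F^{-1}(\varepsilon B_n)$ consists of bad points for all small $\varepsilon$. Surjectivity and the area formula give

$$\mathrm{vol}(\varepsilon B_n)\le\int_\Omega\mathbf 1\{\xi\text{ bad},\ \|F(\xi)\|\le\varepsilon\}\,|\det DF(\xi)|\,d\xi .$$

Let $p_\xi$ be the density of $F(\xi)$. By Fatou's lemma and Fubini's theorem, the probability in question is at most

$$\liminf_{\varepsilon\to0}\int_\Omega\sup_{\|\zeta\|\le\varepsilon}p_\xi(\zeta)\,\mathbb E\big[\mathbf 1_{\rm bad}\,|\det DF(\xi)|\ \big|\ F(\xi)=\zeta\big]\,d\xi. \tag{19}$$

Let $K=C_3k$, with $C_3$ chosen at the end. The constants denoted $C$ below do not depend on $C_3$.

*Conditional law.* The conditioning fixes $y=S^TSf=f-\xi+\zeta$, and $\langle y,f\rangle\in[\frac12,2]$ for small $\zeta$. The vector $Sf$ and the matrix $SP$ are independent. Rotating $Sf$ to the first coordinate axis shows that, given $y$,

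$$S^TS=\frac{yy^T}{\langle y,f\rangle}+\tilde S^T\tilde S,\qquad\tilde S^T\tilde S\overset{d}=PG^TGP, \tag{20}$$

where $G$ is $(m-1)\times n$ with i.i.d. $\mathcal N(0,1/m)$ entries.

Set $\vartheta(\xi)=e^{-K}$ if the conclusion of Lemma 6 holds at $\xi$ for both $h=\mathrm{id}$ and $h=d/\kappa$. Set $\vartheta(\xi)=1$ otherwise. Apply (4) to $G$ and the set $P(\Sigma_{\rm id}\cup\Sigma_{d/\kappa})/\sqrt2$. Since $\kappa\sqrt{K/m}$ is small, (17) shows that the conditional probability that $\xi$ is bad is at most $\vartheta(\xi)$.

*Density.* The component of $y$ along $f$ is $\|f\|\chi_m^2/m$, which has density at most $C\sqrt m$. Given this component, $Py\sim\mathcal N(0,\sigma^2P)$ with $\sigma^2=\langle y,f\rangle/m$. Since $|\langle\xi,f\rangle|\le C\delta$, we obtain $p_\xi(0)\le e^{Ck}\phi_\sigma(\xi)$.

Rounding $\sigma$ up to a geometric grid of ratio $1+1/n$ costs a factor of at most $e$. Thus

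$$p_\xi(0)\le e^{Ck}\sum_{\sigma\in\Gamma}\phi_\sigma(\xi),$$

where $\Gamma$ is a fixed set of at most $Cn$ values with $m\sigma^2\in[\frac14,4]$. The explicit density also shows that $p_\xi(\zeta)\to p_\xi(0)$ uniformly on $\Omega$.

*Determinant.* For almost every $\xi$, $DF=I+W\,\nabla^2\Phi(\pi)J$. The singular values of $\nabla^2\Phi(\pi)J$ are at most $\kappa$ times those of $J$. Take its singular value decomposition and expand $\det DF$ in principal minors. Each term is a product of $\ell$ singular values times $\det(U^TWU')$, where $U,U'$ are deterministic $n\times\ell$ matrices with orthonormal columns.

By (20), $W$ differs from $W'=G^TG-I$ by a matrix of rank at most 3. It also differs from $-I$ by a matrix of rank at most $m$. The singular values of $U^TWU'$ therefore satisfy the following bounds.

- The first three are at most $\|W\|\le C(n^2+\|G\|^2)$.
- The remaining ones are at most $\|U^TW'U'\|$. By the standard singular value tail bound for $G$ on a subspace of dimension at most $2\ell$, this has $L^{4\ell}$ norm at most $C(\sqrt{\ell/m}+\ell/m)$.
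- Those after the $m$-th are also at most 1.

By Hölder's inequality, the conditional $L^2$ norm of $\det(U^TWU')$ is at most $n^C(C\ell/m)^{\ell/2}$. For $\ell>m$ this uses $(\ell/m)^m\le e^\ell$.

*Conclusion.* Let $J_\ell$ be the $\ell$-th elementary symmetric polynomial of the eigenvalues of $J$. By Cauchy–Schwarz, (19) is at most

$$e^{Ck}\max_{\sigma\in\Gamma}\ \mathbb E_{\xi\sim\phi_\sigma}\Big[\mathbf 1_\Omega\sqrt\vartheta\,\sum_{\ell\ge0}(C\kappa^2\ell/m)^{\ell/2}J_\ell\Big]. \tag{21}$$

On $\Omega$ we have $\Lambda^2/\sigma^2\le Ck$, so (12) gives $\mathbb E\,\mathbf 1_\Omega\det(I+\lambda J)\le e^{C(1+\lambda^2)k}$. Taking $\lambda^2=\ell/k$ yields

$$\mathbb E\,\mathbf 1_\Omega J_\ell\le e^{Ck}(Ck/\ell)^{\ell/2}.$$

The terms with $\ell>K$ in (21) thus contribute at most $e^{Ck}\sum_{\ell>K}(C\kappa\delta)^\ell\le e^{Ck-K}$.

Because $\kappa^2K/m$ is small, the terms with $\ell\le K$ sum to at most $\det(I+J/3)\le\det(I+J)^{1/2}$. Lemma 6 gives $\mathbb E\vartheta\le3e^{-K}$, so by Cauchy–Schwarz they contribute at most $e^{Ck-K/2}$. Choosing $C_3$ large proves the lemma. ∎

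### D Proof of Theorem 1

Assume $E_0$, and let $\xi$ be a good zero with $\hat u=\pi(\xi)$. Now $N=\langle Sf,Sv\rangle$. Put $\tau=\langle d^*,v\rangle$.

For near $u$, the norms of $v,Sv,\Delta,S\Delta$ are at most $C\kappa\delta$. Hence $Q<1$ and

$$Sd(u)=(1+O(\kappa\delta))\,Sf+\tilde S\Delta. \tag{22}$$

By (7), $\|f-d^*\|\le C\sqrt\kappa\,\delta$, so $|\langle f,v\rangle|\le|\tau|+C\delta\sqrt{\kappa Q}$. Since $\langle Pv,P\Delta\rangle\ge\langle v,\Delta\rangle-|\langle f,v\rangle|\,\|\Delta\|/\|f\|$, (17) and (18) give

$$\langle\tilde Sv,\tilde S\Delta\rangle\ge\langle v,\Delta\rangle-Q/8-2|\tau|\sqrt{\kappa Q}. \tag{23}$$

Call the zero *flat* if some near $u$, called a witness, has $Q<256\kappa\tau^2$.

**Lemma 8** *If $E_0$ holds and $F$ has a good zero that is not flat, then $S$ is stable.*

*Proof.* Let $\bar Q=\langle v,\Delta\rangle+N\ge Q$. For every $u\in T$ we can write $Sd(u)=a\,Sf+z$ with

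$$a\ge\tfrac34,\qquad\langle z,Sv\rangle\ge\tfrac34\bar Q-N,\qquad\|z\|^2\le32\kappa\bar Q .$$

For near $u$, take $z=\tilde S\Delta$ and use (18), (22) and (23). For far $u$, take $a=1$, $z=S\Delta$ and use (8).

Let $\hat\theta\in\mathcal K$ be any point with $X\hat\theta=\hat u$. Let $\theta^+$ be the update of $\theta\in\mathcal K$, let $u=X\theta$, and let $N^+$ be the value of $N$ at $X\theta^+$. The projection inequality gives

$$\begin{aligned}\|\theta^+-\hat\theta\|^2&\le\|\theta-\hat\theta\|^2-\|\theta^+-\theta\|^2-2\eta\langle Sd(u),SX(\theta^+-\hat\theta)\rangle\\&\le\|\theta-\hat\theta\|^2-\tfrac32\eta N^+-2\eta\langle z,Sv\rangle+\eta^2\|SX\|^2\|z\|^2 .\end{aligned}$$

By the step size condition, the last term is at most $\eta\bar Q/2$. Hence

$$V(\theta^+)\le V(\theta)-\eta\|X(\theta-\hat\theta)\|^2-\tfrac12\eta N .$$

This proves property 3 and shows that $X\theta_t\to\hat u$. Any cluster point of $(\theta_t)$ may therefore serve as $\hat\theta$. For that choice $V(\theta_t)$ decreases to zero, which proves property 2. A fixed point is a constant trajectory, so its fit is $\hat u$. Together with (7), this proves property 1. ∎

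Under Assumption 3, $\tau^2\le\|P_Xd^*\|^2\|v\|^2\le Q/(256\kappa)$, so no zero is flat. Theorem 1 follows from Lemmas 5, 7 and 8. ∎

### E Proof of Theorem 2

By the same lemmas, it suffices to bound by $C\kappa^2k/\sqrt m$ the probability that $E_0$ holds and there is a good flat zero. We may assume that $\kappa^2\delta$ is small, since otherwise this bound exceeds one.

Write $Sd^*=\chi o$ with $\chi>0$ and $\|o\|=1$. Condition on $o$ and on the restriction of $S$ to $(d^*)^\perp$. The scalar $\chi$ is independent of these and has density at most $C\sqrt m$.

Let $\mathcal X_\pm$ be the set of $\chi$ for which $E_0$ holds and some good zero has a witness with $\pm\tau>0$. We show that each of these sets has Lebesgue measure at most $C\kappa^2\delta^2$. Fix a sign. For each $\chi$ in that set, choose such a zero and witness. Let $\hat u_\chi$ be the solution and $\tau_\chi$ the value of $\tau$ at the witness. Use the subscript 1 for other quantities at the witness $u_1$.

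*Size of $\tau_\chi$.* We have $\tau_\chi=N_1-\langle f-d^*,v_1\rangle-\langle Wf,v_1\rangle$. By (7), (9) and flatness,

$$|\tau_\chi|\le Q_1+C\delta\sqrt{\kappa Q_1}+C\delta^2\le256\kappa\tau_\chi^2+C\kappa\delta|\tau_\chi|+C\delta^2 .$$

Since $|\tau_\chi|\le\|v_1\|\le C\sqrt\kappa\,\delta$, it follows that $|\tau_\chi|\le C\delta^2$.

*Comparing two sketches.* Take $\chi$ and $\chi'=\chi-\mu$ in the set, so that $|\mu|\le C\delta$ and $S'=S-\mu\,o\,d^{*T}$. The point $u'=\hat u_{\chi'}$ is near. Let $v',\Delta',Q',N',\tau'$ be its quantities relative to the zero chosen for $S$. Testing the solution $u'$ against $u_1$ gives

$$\mu(\tau_\chi-\tau')\,\langle S'd(u'),o\rangle\le\langle S'd(u'),S(v_1-v')\rangle, \tag{24}$$

and $\langle S'd(u'),o\rangle\ge\frac12$ by (9). Since $\chi o=Sf+S(d^*-f)$, (22) yields

$$S'd(u')=a\,Sf+\tilde S\Delta'+\mu o',\qquad a\in[\tfrac34,\tfrac54],\quad o'\perp Sf,\quad\|o'\|\le C\sqrt\kappa\,\delta .$$

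By (23), $\langle\tilde Sv',\tilde S\Delta'\rangle\ge\langle v',\Delta'\rangle-Q'/4-8\kappa\tau'^2$. Using also (17) and (18), the right side of (24) is at most

$$\tfrac54Q_1-\tfrac12Q'+8\kappa\tau'^2+4\sqrt{\kappa Q_1Q'}+C|\mu|\sqrt\kappa\,\delta\big(\sqrt{Q_1}+\sqrt{Q'}\big)\le C\kappa(Q_1+\tau'^2+\delta^2\mu^2).$$

Since $Q_1<256\kappa\tau_\chi^2$, we obtain, with $L=C\kappa^2$,

$$\mu(\tau_\chi-\tau')\le L(\tau_\chi^2+\tau'^2+\delta^2\mu^2).$$

Define $\psi(\chi)=\langle d^*,\hat u_\chi\rangle-2L\delta^2\chi$ and $x=\psi(\chi')-\psi(\chi)=\tau'+2L\delta^2\mu$. Since $8L^2\delta^2\le1$, the last inequality implies

$$\mu(\tau_\chi-x)\le L(\tau_\chi^2+2x^2). \tag{25}$$

*Covering.* Consider $\mathcal X_+$, and suppose that $\mu\ge8L(\tau_\chi+\tau_{\chi'})$. If $|x|\le\mu/(4L)$, then (25) gives $\frac78\tau_\chi\le x+|x|/2$, so $x>\tau_\chi/2$. Otherwise $|x|>2(\tau_\chi+\tau_{\chi'})$. In both cases the intervals

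$$I_\chi=[\psi(\chi),\ \psi(\chi)+\tau_\chi/2]$$

and $I_{\chi'}$ are disjoint. By (7) and the bounds on $\mu$ and $\tau_\chi$, all the $I_\chi$ lie in one interval of length $C\delta^2$.

By Vitali's lemma, the intervals $[\chi-8L\tau_\chi,\chi+8L\tau_\chi]$ have a disjoint subfamily whose fivefold dilates cover $\mathcal X_+$. The corresponding $I_\chi$ are disjoint, so $\sum\tau_\chi\le C\delta^2$ over the subfamily. Hence $\mathcal X_+$ has measure at most $CL\delta^2$.

Inequality (25) is unchanged when $\mu,\tau_\chi,x$ all change sign, so the same argument applies to $\mathcal X_-$. Multiplying by the density bound gives $C\kappa^2\delta^2\sqrt m=C\kappa^2k/\sqrt m$. ∎

### F Proof of Theorem 3

*Construction.* Index coordinates by $0,\dots,n_0$, where $n_0=100m$. Put

$$\epsilon=k/m\le m^{-1/2},\qquad\varphi=(0,1,\dots,1),\qquad\square=\{0\}\times[-1,1]^{n_0}.$$

Take $\psi\in C^1$ with $\psi(0)=0$ and $1\le\psi'\le3$, such that $\psi'=3$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. Define the losses by $l_0'(x)=x$ and $l_i'(x)=1+\epsilon\psi(x/\epsilon)$ for $i\ge1$. For a number $b\in[7,9]$ to be chosen, let

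$$Y_1=\epsilon\square,\qquad Y_2=\epsilon(b\varphi+2\square),\qquad\theta^*=-\sqrt k\,e_0-2\epsilon\varphi .$$

With $Y=Y_1\cup Y_2\cup\{\theta^*\}$, let $\mathcal K=\mathrm{conv}(Y\cup(2\varphi-Y))$. This is a norm ball centered at $\varphi$. Translating it together with the losses centers it at the origin.

Here $d^*=-\sqrt k\,e_0+(1-6\epsilon)\varphi$, so $D\le C$. Every generating point $\theta\ne\theta^*$ of $\mathcal K$ satisfies $\langle d^*,\theta-\theta^*\rangle\ge-2k+100(1-6\epsilon)k>0$. Thus $\theta^*$ minimizes (1).

Each such difference $\theta-\theta^*$ lies in $\mathrm{span}(e_0,\varphi)+2\epsilon\square$ and has zeroth coordinate at least $\sqrt k$. So every vector in $\mathcal C\cap B_n$ is an element of $(2\epsilon/\sqrt k)\square$ plus a vector of bounded norm in $\mathrm{span}(e_0,\varphi)$. This gives $w\le C+2\epsilon n_0/\sqrt k\le C\sqrt k$.

*Two candidates.* For $0<\lambda\le3\epsilon$, let $s_\lambda$ minimize $\|S(\varphi+\lambda s)\|$ over $s\in\square$. Write $|y|=\sum_{i\ge1}|y_i|$ and set

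$$z_\lambda=S(\varphi+\lambda s_\lambda),\qquad y_\lambda=S^Tz_\lambda,\qquad\varrho_\lambda=|y_\lambda|/\langle y_\lambda,\varphi\rangle .$$

Optimality says that $\langle y_\lambda,s_\lambda\rangle=-|y_\lambda|$.

Let $\lambda_1=3\epsilon$ and $\lambda_2=2\epsilon/(1+\epsilon\psi(b))\le2\epsilon$. At the distinct points $\theta_1=\epsilon s_{\lambda_1}$ and $\theta_2=\epsilon(b\varphi+2s_{\lambda_2})$, the sketched field is a positive multiple of $y_{\lambda_1}$ and $y_{\lambda_2}$ respectively. The minima of $\langle y,\cdot\rangle$ over $Y_1$ and $Y_2$ are $-\epsilon|y|$ and $\epsilon(b\langle y,\varphi\rangle-2|y|)$. So each $\theta_j$ satisfies (6) over $Y_1\cup Y_2$, provided that $\langle y_{\lambda_j},\varphi\rangle>0$ and

$$\varrho_{\lambda_1}\le b\le\varrho_{\lambda_2}. \tag{26}$$

*A typical event.* Let $z_0=S\varphi$, and let $P$ be the projection orthogonal to $\varphi$. Then

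$$S^Tz_0=\frac{\|z_0\|^2}{n_0}\varphi+\frac{\|z_0\|}{\sqrt m}Pg. \tag{27}$$

Given $z_0$, the part of $S$ orthogonal to $z_0$ is a Gaussian map on $\varphi^\perp$ that is independent of $g$.

Put $\bar y=\varphi+10g$. Define $\bar s\in\square$ by $\bar s_i=-\mathrm{sign}(\bar y_i)$ for $i\ge1$, and let $\varrho_*=\mathbb E|1+10g_1|\in(8,8.1)$. By Chebyshev's inequality and the standard bound on $\|S\|$, the following hold together with probability at least $1/2$:

- $\|S\|$, $\|S^Tz_0-\bar y\|$ and $|\langle\bar y,e_0\rangle|$ are at most $C$;
- $\langle\bar y,\varphi\rangle=n_0+O(\sqrt m)$ and $|\bar y|=\varrho_*n_0+O(\sqrt m)$;
- at most $Cm^{3/4}$ coordinates satisfy $|\bar y_i|\le m^{-1/4}$;
- $\|z_0\wedge S\bar s\|\ge cm$.

The last item uses the independence above and the fact that $\|P\bar s\|\ge c\sqrt m$ with high probability. Work on this event, which does not depend on $b$.

Since $\epsilon\le m^{-1/2}$, we have $\|y_\lambda-\bar y\|\le C$ for all $\lambda\le3\epsilon$. Hence

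$$\langle y_\lambda,\varphi\rangle=n_0+O(\sqrt m),\qquad\varrho_\lambda=\varrho_*+O(m^{-1/2}).$$

For $k\ge C$, it follows that $\langle y_\lambda,\theta^*\rangle\ge-300k>-\epsilon|y_\lambda|$. Also $\langle y_\lambda,\cdot\rangle>0$ on $2\varphi-Y$. So under (26), both candidates satisfy (6) over all of $\mathcal K$.

*The gap.* The vectors $s_\lambda$ and $\bar s$ differ only where $|\bar y_i|\le m^{-1/4}$ or $|(y_\lambda-\bar y)_i|\ge m^{-1/4}$. There are $O(m^{3/4})$ such coordinates, so

$$\|z_\lambda-z_0-\lambda S\bar s\|\le C\epsilon m^{3/8}.$$

Abbreviate the subscript $\lambda_j$ to $j$. Since $\lambda_1-\lambda_2\ge\epsilon$, we get $\|z_1\wedge z_2\|\ge c\epsilon m-C\epsilon m^{7/8}$. The angle $\Theta$ between $z_1$ and $z_2$ therefore has $\sin\Theta\ge c\epsilon$.

Let $a_j=1/\varrho_j$. Then $\|z_j\|^2=|y_j|(a_j-\lambda_j)$. Moreover $\langle z_1,z_2\rangle$ is at least both $|y_1|(a_1-\lambda_2)>0$ and $|y_2|(a_2-\lambda_1)>0$. Therefore

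$$c\epsilon^2\le\sin^2\Theta\le1-\frac{(a_1-\lambda_2)(a_2-\lambda_1)}{(a_1-\lambda_1)(a_2-\lambda_2)}=\frac{(a_1-a_2)(\lambda_1-\lambda_2)}{(a_1-\lambda_1)(a_2-\lambda_2)} .$$

This gives $\varrho_{\lambda_2}\ge\varrho_{\lambda_1}+c\epsilon$ for every choice of $b$.

Thus (26) holds whenever $b\in[\varrho_{3\epsilon},\varrho_{3\epsilon}+c\epsilon]$. On our event, this random interval lies within $Cm^{-1/2}$ of $\varrho_*$. Averaging over $b$ in that range gives a deterministic $b$ for which there are two fixed points with probability at least $c\epsilon\sqrt m=ck/\sqrt m$. ∎

### G Proof of Proposition 4

The field is $\langle y,d_n(\theta)\rangle$, where $y=S^TS\mathbf 1$. The decomposition (27) and $n\ge100m$ show that $\|y\|_1\ge5\langle y,\mathbf 1\rangle>0$ with probability tending to one. The vectors $a_\pm=2\cdot\mathbf 1\pm\mathrm{sign}(y)\in\{1,3\}^n$ then satisfy $\pm\langle y,a_\pm\rangle\ge\frac35\|y\|_1$.

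Take $\theta^*=0$, and choose $d^*\perp\mathbf 1$ with $\|d^*\|_\infty\le1$ and $\|d^*\|^2\ge n/2$. The losses are determined by $d^*$ and a continuous curve $a(\theta)=[l''(\theta;y_i)]_{i=1}^n\in[1,3]^n$.

(a) Let $\mathcal K=[0,1]$, and let the curve visit every point of $\{1,3\}^n$. The derivative of the field is negative where $a(\theta)=a_-$.

(b) List the points of $\{1,3\}^n$ twice in succession, as $a^{(1)},\dots,a^{(N)}$ with $N=2^{n+1}$. Let $\mathcal K=[0,100^N]$, and let $a(\theta)=a^{(j)}$ on $[2\cdot100^{j-1},100^j]$. Then

$$\|100^{-j}d_n(100^j)-a^{(j)}\|_\infty\le0.05 .$$

So the field changes sign during each of the two passes through the list, and it has at least two zeros. ∎

## References

[Azaïs and Wschebor, 2009] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[Celentano *et al.*, 2023] M. Celentano, Z. Fan, and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Annals of Statistics*, 2023.

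[Chouzenoux *et al.*, 2023] E. Chouzenoux, J.-C. Pesquet, and F. Roldán. Solution of mismatched monotone+Lipschitz inclusion problems. arXiv:2310.06402, 2023.

[Dorronsoro, 1985] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the AMS*, 1985.

[Gajjar and Musco, 2021] A. Gajjar and C. Musco. Subspace embeddings under nonlinear transformations. In *ALT*, 2021. arXiv:2010.02264.

[Gu and Banerjee, 2019] Q. Gu and A. Banerjee. Sketched iterative algorithms for structured generalized linear models. In *IJCAI*, pages 2392–2398, 2019.

[Hytönen and Naor, 2019] T. Hytönen and A. Naor. Heat flow and quantitative differentiation. *Journal of the EMS*, 2019. arXiv:1608.01915.

[Liaw *et al.*, 2017] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017. arXiv:1603.00897.

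[McCoy and Tropp, 2014] M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 2014.

[Pilanci and Wainwright, 2015] M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 2015.

[Pilanci and Wainwright, 2017] M. Pilanci and M. J. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM Journal on Optimization*, 2017.

[Stein, 1970] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wainrib and Touboul, 2013] G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. *Physical Review Letters*, 2013. arXiv:1210.5082.
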